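\documentclass[journal,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Pinning consensus via a single impulsive controller: the exact range of strengths and the worst-case order of the dwell time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the linear consensus algorithm on a fixed strongly connected digraph with impulses at one node. The impulsive strengths are bounded away from zero and are at most $\eta$. Let $\xi$ be the normalized left null vector of the Laplacian, and let node $1$ be pinned. We prove that some dwell time guarantees consensus on the prescribed value from every initial state if and only if $\eta<2/\xi_1$. This doubles the range of Liu, Lu and Chen. For reversible graphs we find the exact dwell time. We then determine the worst-case dwell time over digraphs with at most $n\ge5$ nodes, edge weights at least $a$, $\xi_1=\theta\min_i\xi_i$ and $\eta<1/\xi_1$. For $\eta$ above an absolute constant, it equals
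$a^{-1}\min\{(\theta\eta)^3,(\theta\eta)^{3/2}n^{1/2},\theta\eta n\}$
up to absolute factors. In particular, it is bounded independently of the network size. The convergence criteria extend to graphs with spanning trees that are pinned at a root.
\end{abstract}

\begin{IEEEkeywords}
consensus, multiagent systems, impulsive pinning control, dwell time, directed graphs.
\end{IEEEkeywords}

\section{Introduction}

In a consensus problem, agents that communicate only with their neighbors have to agree on a common value \cite{OFM}. The standard continuous-time algorithm is
\begin{equation}\label{free}
\dot x_i(t)=\sum_{j\ne i}a_{ij}[x_j(t)-x_i(t)],\qquad i=1,\dots,n,
\end{equation}
with weights $a_{ij}\ge0$. On a strongly connected graph all states tend to $\sum_i\xi_ix_i(0)$, where $\xi$ is the left null vector of the graph Laplacian with $\sum_i\xi_i=1$. Reaching a prescribed value $s$ therefore requires a control. Continuous feedback at one node is enough \cite{CLL}. Impulsive pinning uses the controller more sparingly, at isolated times only.

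The closest earlier result is due to Liu, Lu and Chen \cite{LLC}. They applied impulses of strengths $b_k\in[\eta_1,\eta_2]\subset(0,1/\xi_1)$ to node $1$ of \eqref{free}. They proved that, if $\sum_i\xi_ix_i(0)\ne s$, the network converges to $s$ whenever consecutive impulses are separated by a sufficiently large \emph{dwell time} $T$. Their $T$ is an unbounded function of the initial state. It is also proportional to an inverse spectral gap, which has order $n^2$ on a cycle.

A single impulsive controller has also been used for delayed networks with symmetric coupling \cite{ZWX} and for directed networks with impulsive coupling \cite{LHCK}. More recently, event-triggered pinning impulses were studied in \cite{Zhang}, with strengths in $(0,1)$, and in \cite{ASZ}, with actuation delays. For general linear impulsive systems there are Lyapunov dwell-time tests \cite{BS,BFP} and a Berger--Wang formula \cite{CDHMS}. These apply to one system at a time. To our knowledge, it has not been determined how the dwell time must grow with the strength and with the network size.

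This paper answers that question in the worst case and strengthens the main theorem of \cite{LLC} in three ways.
\begin{enumerate}
\item The range of strengths is enlarged to $(0,2/\xi_1)$, which is optimal on every strongly connected graph. The initial state is arbitrary and $T$ does not depend on it.
\item We give a scalar condition on the strength and the dwell time that is sufficient on all strongly connected graphs, and also necessary on reversible ones.
\item We bound the dwell time independently of the spectral gap and of the network size. For strengths between an absolute constant and $1/\xi_1$, we construct graphs that attain our bounds up to absolute factors. On large networks the worst case is cubic in the strength, whereas a quadratic dwell time suffices on reversible graphs.
\end{enumerate}
The third item is the main contribution.

Section \ref{secPre} collects preliminaries. Section \ref{secMain} proves the convergence theorem, and Section \ref{secSharp} proves the converse results. Section \ref{secTree} treats graphs with spanning trees, Section \ref{secEx} revisits the examples of \cite{LLC}, and Section \ref{secCon} concludes.

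\section{Mathematical preliminaries}\label{secPre}

The graph has an edge from $j$ to $i\ne j$ when $a_{ij}>0$. Its Laplacian $L$ has entries $l_{ij}=-a_{ij}$ for $i\ne j$ and $l_{ii}=\sum_{j\ne i}a_{ij}$. Until Section \ref{secTree}, the graph is strongly connected and $n\ge2$, so all $\xi_i$ are positive. Put
\[
m_i=\frac{\xi_i}{\min_j\xi_j}\ge1,\qquad N=\sum_im_i,\qquad \theta=m_1,\qquad a=\min\{a_{ij}:a_{ij}>0\}.
\]
Thus $\xi_1=\theta/N$. We use the weighted inner product $\ip xy=\sum_im_ix_iy_i$, as in \cite{LC,LLC}. Its norm is $\|\cdot\|$, and a star denotes its adjoint. Write $\bar x=\sum_i\xi_ix_i$ and $x^\circ=x-\bar x\one$, where $\one$ is the all-ones vector. The graph is \emph{reversible} if $L=L^*$, that is, $\xi_ia_{ij}=\xi_ja_{ji}$. Undirected graphs are reversible.

The matrix $P_t=e^{-tL}$ is the transition matrix of the Markov chain that jumps from $i$ to $j$ at rate $a_{ij}$. Let $p(t)=[P_t]_{11}$. Define $D(x,y)=\ip x{Ly}+\ip{Lx}y$ and $D(x)=D(x,x)$. Then
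\begin{equation}\label{diss}
D(x)=\sum_{i\ne j}m_ia_{ij}(x_i-x_j)^2,\qquad
\frac{d}{dt}\ip{P_tx}{P_ty}=-D(P_tx,P_ty),
\end{equation}
where the first identity uses $\xi^\top L=0$. Let $\gamma>0$ be the largest constant with $D(x)\ge2\gamma\|x^\circ\|^2$ for all $x$.

Let $d(i,j)$ be the graph distance when directions are ignored. If $a\ge1$, the Cauchy--Schwarz inequality along a shortest path gives
\begin{equation}\label{path}
|x_i-x_j|^2\le d(i,j)D(x).
\end{equation}

Finally, let $\delta=e_1/\theta$, where $e_1$ is the first coordinate vector, so that $\ip\delta x=x_1$. Set
\[
f_t=P_t\delta,\qquad V(t)=\|f_t^\circ\|^2=\|f_t\|^2-1/N .
\]
We have $f_t\ge0$, $\ip{f_t}{\one}=1$ and $\dot V=-D(f_t)$.

The first lemma is proved by Nash's method \cite{Nash}. For related estimates on Eulerian digraphs, see \cite{BPS}.

\begin{lemma}\label{lemNash}
If $a\ge1$, then for all $t>0$,
\[
V(t)\le\min\Big\{\frac2{\sqrt t},\frac nt\Big\},\qquad
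\Big(\int_0^t\sqrt{D(f_r)}\,dr\Big)^2\le24\sqrt t,\qquad
p(t)\le\theta\Big(\frac1N+\frac3{\sqrt t}\Big).
\]
\end{lemma}
\begin{IEEEproof}
Write $f=f_t$ and $F=\max f-1/N$. Then $F\ge V>0$ and $\min f\le1/N$. Follow a shortest path from a maximizer of $f$ to a minimizer, and stop at the first node where $f\le1/N+F/2$. Suppose this takes $k$ edges. The preceding $k$ nodes have $f>F/2$, so $k\le2/F$. By \eqref{path},
\[
-\dot V=D(f)\ge F^2/(4k)\ge V^3/8 .
\]
Also $-\dot V\ge F^2/n\ge V^2/n$ by \eqref{path}. Integrating these inequalities gives the first claim.

By Cauchy--Schwarz and integration by parts, the left side of the second claim is at most
\[
\int_0^tr^{-3/4}dr\int_0^tr^{3/4}[-\dot V(r)]\,dr
\le4t^{1/4}\cdot\frac34\int_0^t2r^{-3/4}dr=24\sqrt t .
\]
The proof of the first claim also applies to $P_t^*\delta$, which is nonnegative, has mass one, and dissipates according to the same form $D$. Hence
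\[
p(t)/\theta-1/N=\ip{(P^*_{t/2}\delta)^\circ}{f_{t/2}^\circ}\le2/\sqrt{t/2}\le3/\sqrt t .
\]
\end{IEEEproof}

The second lemma limits how fast a state can change, however large the weights and degrees are. Its proof uses the standard construction of a flow from a random path \cite{LP}.

\begin{lemma}\label{lemSpeed}
For all $x$ and $t\ge0$, $\|P_tx-x\|_\infty^2\le tD(x)$.
\end{lemma}
\begin{IEEEproof}
Run the chain from $i$ until time $t$ and erase the loops of its path in chronological order. Let $F_{jk}$ be the probability that the resulting simple path steps from $j$ to $k$. Telescoping gives
\[
(P_tx)_i-x_i=\sum_{j,k}F_{jk}(x_k-x_j).
\]
Let $g_j$ be the expected time that the chain spends at $j$ up to time $t$. The expected number of jumps from $j$ to $k$ is $a_{jk}g_j$, so $F_{jk}\le a_{jk}g_j$. A simple path leaves $j$ at most once, so $\sum_kF_{jk}\le1$. Therefore
\[
\sum_{a_{jk}>0}\frac{F_{jk}^2}{m_ja_{jk}}\le\sum_jg_j=t .
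\]
Now apply Cauchy--Schwarz and \eqref{diss}.
\end{IEEEproof}

\section{Pinning consensus on strongly connected graphs}\label{secMain}

The controlled network of \cite{LLC} is
\begin{equation}\label{sys}
\begin{cases}
\dot x(t)=-Lx(t),&t\ne t_k,\\
x(t_k^+)=x(t_k^-)+b_k[s-x_1(t_k^-)]e_1,&k=0,1,2,\dots,
\end{cases}
\end{equation}
where $0=t_0<t_1<\cdots$. We write $\Delta t_k=t_{k+1}-t_k$ and $x(0)=x(t_0^-)$. Replacing $x$ by $x-s\one$, we take $s=0$.

\begin{definition}
A pair $(\eta,T)$ of positive numbers is \emph{admissible} if every solution of \eqref{sys} tends to $0$ whenever $\Delta t_k\ge T$ for all $k$ and $0<\inf_kb_k\le\sup_kb_k\le\eta$.
\end{definition}

Admissibility is preserved when $\eta$ decreases or $T$ increases.

Given $T>0$, put $\tau=T/2$ and
\[
Q(z)=\|z\|^2-\|P_Tz\|^2,\qquad H(z)=(P_\tau z)_1-\ip{P_Tz}{f_\tau}.
\]
The nonnegative quadratic form $Q$ vanishes exactly on the multiples of $\one$, and $H(\one)=0$. Hence
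\[
\sigma=\max_{Q(z)=1}H(z)^2,\qquad
\kappa(T)=\theta\big(\|f_\tau\|^2+\sigma\big)=\xi_1+\theta[V(\tau)+\sigma]
\]
are well defined. We also set
\[
\Phi_n(y)=\min\{y^3,\;y^{3/2}n^{1/2},\;yn\}.
\]

Our convergence theorem is the following.

\begin{theorem}\label{thmMain}
Let the graph be strongly connected with $n\ge2$, and let $0<\eta<2/\xi_1$ and $T>0$. Suppose that
\begin{equation}\label{crit}
\eta\,\kappa(T)<2 .
\end{equation}
Then there are $C,c>0$, depending only on $L,\eta,T$, such that every solution of \eqref{sys} with $b_k\in[0,\eta]$ and $\Delta t_k\ge T$ satisfies
\begin{equation}\label{decay}
\|x(t)\|\le C\exp\Big(-c\sum_{t_k<t}b_k\Big)\|x(0)\| .
\end{equation}
In particular, $(\eta,T)$ is admissible. Condition \eqref{crit} holds in each of these cases:
\begin{enumerate}
\item[(a)] $\eta\le2$;
\item[(b)] $\eta>2$ and $\displaystyle T>\frac1\gamma\ln\frac{\eta(2-\xi_1)-2}{2-\eta\xi_1}$;
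\item[(c)] $\displaystyle T>\frac1a\,\Phi_n\Big(\frac{220\,\theta\eta}{2-\eta\xi_1}\Big)$.
\end{enumerate}
\end{theorem}

\begin{remark}
By \eqref{decay}, the positive lower bound on the strengths in \cite{LLC} can be replaced by $\sum_kb_k=\infty$. The constant $220$ has not been optimized. For a particular graph, it is better to evaluate $\kappa(T)$ directly.
\end{remark}

The proof rests on three lemmas. The first compares the energy injected by an impulse with the energy dissipated in a window of length $T$ centered at it. This is a discrete-time Lyapunov argument of the kind used in dwell-time analysis \cite{BS}.

\begin{lemma}\label{lemWindow}
If \eqref{crit} holds, there is $c>0$ such that
$\|P_\tau(I-be_1e_1^\top)P_\tau\|\le e^{-cb}$ for all $b\in[0,\eta]$.
\end{lemma}
\begin{IEEEproof}
Choose $\epsilon\in(0,1)$ with $\eta\kappa(T)\le(1-\epsilon)(2-\epsilon)$. Given $z$, put $y=(P_\tau z)_1$ and $u=\theta by$. The image of $z$ is $z'=P_Tz-uf_\tau$. Since $2uH(z)\le(1-\epsilon)Q(z)+\sigma u^2/(1-\epsilon)$, we have
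\begin{align*}
\|z'\|^2-\|z\|^2&=-Q(z)+2uH(z)-2uy+u^2\|f_\tau\|^2\\
&\le-\epsilon Q(z)-\theta by^2\Big[2-\frac{b\kappa(T)}{1-\epsilon}\Big]
\le-\epsilon b\big[Q(z)/\eta+\theta y^2\big].
\end{align*}
The last bracket is positive definite in $z$, because $Q$ vanishes only on multiples of $\one$, and $y=1$ for $z=\one$. Thus $\|z'\|^2\le(1-2cb)\|z\|^2$ for some $c>0$.
\end{IEEEproof}

\begin{lemma}\label{lemGap}
For every $T>0$, $\displaystyle\kappa(T)\le\xi_1+\frac{2(1-\xi_1)}{1+e^{\gamma T}}<1$.
\end{lemma}
\begin{IEEEproof}
Since $\min_z[Q(z)-2H(z)]=-\sigma$ and $\|\delta\|^2=1/\theta$, the number $[1-\kappa(T)]/\theta$ is the minimum over $z$ of
\[
Q(z)-2H(z)+\|\delta\|^2-\|f_\tau\|^2
=\big(\|z\|^2-\|w\|^2\big)+\big(\|w-\delta\|^2-\|P_\tau(w-\delta)\|^2\big),
\]
where $w=P_\tau z$. The flow preserves $\bar x$, and $\|(P_\tau x)^\circ\|^2\le e^{-\gamma T}\|x^\circ\|^2$. So the right side is at least
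\[
(e^{\gamma T}-1)\|w^\circ\|^2+(1-e^{-\gamma T})\|w^\circ-\delta^\circ\|^2
\ge\frac{e^{\gamma T}-1}{e^{\gamma T}+1}\|\delta^\circ\|^2 .
\]
As $\theta\|\delta^\circ\|^2=1-\xi_1$, the lemma follows.
\end{IEEEproof}

The central estimate removes the spectral gap.

\begin{lemma}\label{lemKey}
For every $T>0$,
\[
\kappa(T)\le\xi_1+220\,\theta\min\Big\{\frac1{(aT)^{1/3}},\ \frac{n^{1/3}}{(aT)^{2/3}},\ \frac n{aT}\Big\}.
\]
\end{lemma}
\begin{IEEEproof}
Replacing $(L,T)$ by $(L/a,aT)$, we may assume $a=1$. We have to bound $V(\tau)+\sigma$. Fix $z$ with $Q(z)=1$ and let $w(t)=P_tz$. By \eqref{diss}, $\int_0^TD(w(t))\,dt=1$. Hence there is $t_*\in[0,\tau]$ with $D(w(t_*))\le2/T$.

\emph{Step 1: the third bound.} The number $H(z)$ is a difference of two convex combinations of the entries of $w(t_*)$. By \eqref{path}, $H(z)^2\le2n/T$. With Lemma \ref{lemNash}, this gives $V(\tau)+\sigma\le4n/T$.

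\emph{Step 2: reduction to a scalar function.} Let $0<\rho\le T/4$, and put
\[
\Lambda(x)=x_1-\ip{P_\rho x}{f_\rho},\qquad h(t)=\Lambda(w(t)).
\]
Again $\Lambda$ is a difference of convex combinations, so $|\Lambda(x)|\le2\|x\|_\infty$. By \eqref{diss},
\[
h(t)=\int_0^\rho D(w(t+r),f_r)\,dr,\qquad H(z)=\int_0^\tau D(w(\tau+r),f_r)\,dr .
\]
Cauchy--Schwarz on $[\rho,\tau]$ gives
\begin{equation}\label{tail}
|H(z)-h(\tau)|\le\sqrt{V(\rho)}\le\sqrt2\,\rho^{-1/4}.
\end{equation}
Minkowski's integral inequality and Lemma \ref{lemNash} give
\begin{equation}\label{L2}
\int_0^{T-\rho}h(t)^2dt\le\Big(\int_0^\rho\sqrt{D(f_r)}\,dr\Big)^2\le24\sqrt\rho .
\end{equation}
We now turn \eqref{L2} into a bound on $h(\tau)$ in two ways.

\emph{Step 3: the first bound.} For $T<64$ it follows from $\kappa(T)<1$. For $T\ge64$, take $\rho=T^{2/3}\le T/4$. By \eqref{L2}, some $t\in[\tau,\tau+\rho]$ satisfies $|h(t)|\le\sqrt{24}\,\rho^{-1/4}$. Since $P_{\tau-t_*}$ does not increase the maximum norm, Lemma \ref{lemSpeed} yields
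\[
|h(t)-h(\tau)|\le2\|P_{t-\tau}w(t_*)-w(t_*)\|_\infty\le\sqrt{8\rho/T}.
\]
With \eqref{tail}, we get $|H(z)|\le(\sqrt{24}+\sqrt8+\sqrt2)T^{-1/6}$. Also $V(\tau)\le V(\rho)\le2T^{-1/3}$. Thus $V(\tau)+\sigma\le86\,T^{-1/3}$.

\emph{Step 4: the second bound.} For $T\ge n^2$ it follows from Step 1. For $T<n^2$, put
\[
\epsilon=(n/T^2)^{1/3},\qquad \rho=1/(4\epsilon^2)\le T/4,\qquad R=\epsilon T\le n .
\]
Choose a maximal set of nodes, called centers, at pairwise distances greater than $2R$. The balls of radius $R$ around them are disjoint and contain at least $R$ nodes each. So there are at most $n/R$ centers. Assign to each node $i$ a center $\pi(i)$ within distance $2R$, and set $(\Pi x)_i=x_{\pi(i)}$. Then $\Pi$ has rank at most $n/R$, and \eqref{path} gives $\|x-\Pi x\|_\infty^2\le2RD(x)$.

Let $\mathcal K$ be the finite-rank operator on $L^2(0,T/4)$ with kernel
\[
h(\tau-t+t')=\Lambda\big(P_{\tau-t}w(t')\big).
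\]
Its trace is $Th(\tau)/4$. By \eqref{L2}, its Hilbert--Schmidt norm satisfies $\|\mathcal K\|_{HS}^2\le6T\sqrt\rho$. Splitting $w=\Pi w+(I-\Pi)w$ gives $\mathcal K=\mathcal K_0+\mathcal K_1$, where $\mathcal K_0$ has rank at most $n/R$.

The functional $x\mapsto\Lambda(P_{\tau-t}(I-\Pi)x)$ is bounded in absolute value by $\sqrt{8RD(x)}$. In the Hilbert space $(\mathbb R^n/\mathbb R\one,D)$, it is therefore represented by a vector $g(t)$ with $D(g(t))\le8R$. The kernel of $\mathcal K_1$ is $D(g(t),w(t'))$. Hence $\mathcal K_1=AB^*$, where $Ax=D(g(\cdot),x)$ and $Bx=D(w(\cdot),x)$. These operators satisfy $\|A\|_{HS}^2\le2RT$ and $\|B\|_{HS}^2\le1$.

Let $\mathcal P$ be the orthogonal projection onto the range of $\mathcal K_0$. Then $\|\mathcal P\|_{HS}^2\le n/R$, and
\[
\frac T4|h(\tau)|=\big|\tr(\mathcal P\mathcal K)+\tr((I-\mathcal P)AB^*)\big|
\le\sqrt{6nT\sqrt\rho/R}+\sqrt{2RT}.
\]
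With our choice of $\rho$ and $R$, this reads $|h(\tau)|\le(\sqrt{48}+\sqrt{32})\sqrt\epsilon$. Since $V(\tau)\le V(\rho)\le4\epsilon$, \eqref{tail} gives
\[
V(\tau)+\sigma\le\big[4+(\sqrt{48}+\sqrt{32}+2)^2\big]\epsilon<220\,\epsilon .
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thmMain}]
Extend the solution back to time $-\tau$ by the uncontrolled flow. The windows $[t_k-\tau,t_k+\tau]$ have disjoint interiors. Across the $k$th window, the norm is multiplied by at most $e^{-cb_k}$, by Lemma \ref{lemWindow}. Between impulses the norm does not increase. At any time, at most one impulse lies in an unfinished window, and it multiplies the norm by at most $1+\eta$. This proves \eqref{decay}.

Cases (a) and (b) follow by inserting Lemma \ref{lemGap} into \eqref{crit}. Case (c) follows in the same way from Lemma \ref{lemKey}.
\end{IEEEproof}

It was observed in \cite{LLC} that pinning a node with the smallest $\xi_i$ gives the widest range of strengths. For this choice $\theta=1$, and we obtain a dwell time that involves only $\eta$ and $a$.

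\begin{corollary}
Let the graph be strongly connected, with $\xi_1=\min_i\xi_i$ and $\eta\le1/\xi_1$. Then $(\eta,T)$ is admissible for every $T>(220\eta)^3/a$.
\end{corollary}

\section{Sharpness of the conditions}\label{secSharp}

\subsection{Exact thresholds on a given graph}

We use two identities. First, let $G(z)=\sum_{k\ge1}p(kT)z^k=[zP_T(I-zP_T)^{-1}]_{11}$ for $|z|<1$. This function is rational, and the matrix determinant lemma gives
\begin{equation}\label{det}
\det\big[I-zP_T(I-be_1e_1^\top)\big]=\det(I-zP_T)\,[1+bG(z)]
\end{equation}
whenever $I-zP_T$ is invertible.

Second, suppose $LL^*=L^*L$ and put $Y=P_\tau^*P_\tau=e^{-T(L+L^*)/2}$. Then $Q(z)=\ip z{(I-Y^2)z}$ and $H(z)=\ip z{P_\tau^*(I-Y)\delta}$. It follows that $\sigma=\ip\delta{Y(I-Y)(I+Y)^{-1}\delta}$. Adding $\|f_\tau\|^2=\ip\delta{Y\delta}$, we obtain
\begin{equation}\label{normal}
\kappa(T)=2\big[Y(I+Y)^{-1}\big]_{11}=2\big[(I+e^{T(L+L^*)/2})^{-1}\big]_{11}.
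\end{equation}

\begin{theorem}\label{thmExact}
Let the graph be strongly connected with $n\ge2$, and let $\eta>0$.
\begin{enumerate}
\item The pair $(\eta,T)$ is admissible for some $T$ if and only if $\eta<2/\xi_1$.
\item If the graph is reversible, then $(\eta,T)$ is admissible if and only if
$\eta\,[(I+e^{TL})^{-1}]_{11}<1$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Both conditions are sufficient by Theorem \ref{thmMain} and \eqref{normal}.

Suppose $\eta\ge2/\xi_1$ and fix $T$. Take $b_k=2/\xi_1$ and $x(0)=\one$. The mean $\bar x$ is constant between impulses, and
\[
\bar x(t_k^+)=-\bar x(t_k^-)-2x_1^\circ(t_k^-).
\]
Choose the intervals $\Delta t_k\ge T$ successively, so long that $|x_1^\circ(t_{k+1}^-)|\le2^{-k-3}$. Then $|\bar x(t)|\ge1/2$ for all $t$, and $(\eta,T)$ is not admissible.

Now suppose the graph is reversible and $\eta\kappa(T)\ge2$. Here $Y=P_T$, so $G(-1)=-\kappa(T)/2$. Take $b=2/\kappa(T)\le\eta$. By \eqref{det}, the matrix $P_T(I-be_1e_1^\top)$ has the eigenvalue $-1$. Impulses of strength $b$ and period $T$ thus admit a nonzero periodic solution.
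\end{IEEEproof}

\begin{remark}
On the complete graph with unit weights, $\gamma=n$, and \eqref{normal} shows that the first inequality of Lemma \ref{lemGap} is an equality. The threshold in case (b) of Theorem \ref{thmMain} is therefore exact on that graph.
\end{remark}

\subsection{The worst-case dwell time}

In this subsection, $C$ and $c$ denote positive absolute constants whose values may change from line to line.

\begin{theorem}\label{thmWorst}
There are absolute constants $c,C,\eta_0>0$ with the following property. Let $n\ge5$, $a>0$, $\theta\ge1$ and $\eta\ge\eta_0$. Consider all strongly connected graphs with at most $n$ nodes, all positive weights at least $a$, $\xi_1=\theta\min_i\xi_i$ and $\eta<1/\xi_1$. Let $T^*$ be the infimum of the $T$ for which $(\eta,T)$ is admissible on all of them. Then
\[
\frac ca\,\Phi_n(\theta\eta)\le T^*\le\frac Ca\,\Phi_n(\theta\eta).
\]
\end{theorem}

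We start with a necessary condition for admissibility. Mapping a slit plane conformally is a classical device in gain-margin problems \cite{Tan}.

\begin{lemma}\label{lemHarnack}
If $(\eta,T)$ is admissible, then for all $\alpha>0$ and $\zeta\ge1$,
\[
1+\eta G(e^{-\alpha})\le\zeta^2\,[1+\eta G(e^{-\zeta\alpha})].
\]
\end{lemma}
\begin{IEEEproof}
Suppose $1+bG(z)=0$ for some $b\in(0,\eta]$ and $|z|<1$. By \eqref{det}, $P_T(I-be_1e_1^\top)$ would have the unstable eigenvalue $1/z$, contrary to admissibility. So $1+\eta G$ omits $(-\infty,0]$ on the unit disk. Its principal square root $\Psi$ has positive real part and is real on $[0,1)$. Harnack's inequality, after an automorphism of the disk, gives
\[
\frac{\Psi(e^{-\alpha})}{\Psi(e^{-\zeta\alpha})}\le\frac{\tanh(\zeta\alpha/2)}{\tanh(\alpha/2)}\le\zeta .
\]
\end{IEEEproof}

Our main example is a path attached to a ring with a drift. Let $10\le K\le\ell$ be integers with $\ell\ge2\theta$, and put
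\[
v=K/\ell,\qquad M=\ell K^2 .
\]
The graph $\mathcal G(\ell,K,\theta)$ consists of the following parts.
\begin{itemize}
\item A ring of $M$ nodes, on which the chain steps forward at rate $1+v$ and backward at rate $1$.
\item A path $1,2,\dots,\ell,o$, where $o$ is a node of the ring. All its weights, in both directions, equal $1$, except that $a_{21}=\theta$.
\end{itemize}
Here $m_1=\theta$ and $m_i=1$ at every other node. The ring brings the effect of an impulse back after a time close to $\ell^2K$. We choose a slightly longer period, so that the effects of about $K$ impulses add up with a delay.

\begin{lemma}\label{lemRing}
There are absolute constants $K_0\ge10$ and $C_0\ge1$ such that, if $K\ge K_0$ and $\theta\eta\ge C_0\ell$, then $(\eta,\ell^2K)$ is not admissible on $\mathcal G(\ell,K,\theta)$.
\end{lemma}
\begin{IEEEproof}
Let $T=\ell^2(K+200/K)$ and $q_k=\ell K\,p(kT)/\theta$. We shall prove that
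\begin{equation}\label{qk}
q_k\ge c\quad(K/2\le k\le K),\qquad
q_k\le C\Big[\Big(\frac kK\Big)^{3/2}+\frac{\ln K}K\Big]\quad(k\ge1),
\end{equation}
and then apply Lemma \ref{lemHarnack}.

\emph{Step 1: crossing the path.} Let $L_0$ be the principal submatrix of $L$ on $\{1,\dots,\ell\}$. It is diagonally similar to a positive definite matrix, with eigenvalues $\lambda_1\le\dots\le\lambda_\ell$. The passage time from $1$ to $o$ has density $g(t)=[e^{-tL_0}]_{1\ell}$. As $L_0$ is tridiagonal, the Laplace transform of $g$ is $1/\det(\lambda I+L_0)$, and this equals $1$ at $\lambda=0$. The passage time is therefore a sum of independent exponential variables with rates $\lambda_j$, a classical fact \cite{Kei}.

The mean time from node $i$ to the next node towards $o$ is $(m_1+\dots+m_i)/m_i\le\theta+i-1$. Hence $\sum_j1/\lambda_j\le\ell\theta+\ell^2/2\le\ell^2$. Interlacing with the submatrix on $\{3,\dots,\ell\}$ gives $\lambda_2\le4\sin^2(\pi/(\ell-1))$. So the numbers $\nu_j=\ell^2\lambda_j$ satisfy
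\[
\sum_j1/\nu_j\le1,\qquad 1\le\nu_1\le\nu_2\le50 .
\]
Let $\psi(t)=\ell^2(g*g)(\ell^2t)$, which is zero for $t<0$. It is the density of a sum of independent exponential variables in which each rate $\nu_j$ occurs twice. We claim that
\begin{equation}\label{psi}
\psi(t)\le C\min\{t^3,e^{-t/2}\}\quad(t\ge0),\qquad
\psi(t)\ge\tfrac12e^{-50t}\quad(t\ge4).
\end{equation}
The sum of the four variables with rates $\nu_1,\nu_2$ has density at most $\nu_1^2\nu_2^2t^3/6$. Adding independent nonnegative variables preserves this bound. Next, write $\psi(t)=\E[\nu_1e^{-\nu_1(t-W)};W\le t]$, where $W$ is the sum with one variable of rate $\nu_1$ removed. We have $\E W\le2$ and $\E e^{W/2}\le\prod_j(1-1/(2\nu_j))^{-2}\le e^2$. These give the other two bounds in \eqref{psi}.

Put $\tilde p(t)=[e^{-tL_0}]_{11}$ and $p_o(t)=[P_t]_{oo}$. Reversibility of the path gives $[e^{-tL_0}]_{\ell1}=\theta g(t)$. Decomposing at the first arrival at $o$ and the last departure from $o$, we obtain
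\begin{equation}\label{decomp}
p=\tilde p+\theta\,g*g*p_o .
\end{equation}

\emph{Step 2: laps of the ring.} Start the chain at $o$, delete the time spent off the ring, and lift the result to $\mathbb Z$. This gives a walk $Z_u$ with $Z_0=0$ and rates $1+v$ and $1$. Ring time $u$ corresponds to real time $u+S_u$, where $S_u$ is the time spent in excursions into the path. Excursions start at rate $1$ while $Z\in M\mathbb Z$, and their mean length is $\theta+\ell-1\le2\ell$. Thus
\begin{equation}\label{S}
\E[S_u\mid Z]\le2\ell\int_0^u1_{\{Z_r\in M\mathbb Z\}}\,dr .
\end{equation}

Let $\chi(\beta)=(1+v)(e^\beta-1)+e^{-\beta}-1$. The Green function of the biased walk satisfies
\begin{equation}\label{green}
\int_0^\infty e^{-\chi(\beta)u}\,\Prob(Z_u=i)\,du=\frac{e^{-i\beta}}{\chi'(\beta)}\qquad(i\ge0,\ \beta\ge0).
\end{equation}
Also $\Gamma(i):=\int_0^\infty\Prob(Z_u=i)\,du=v^{-1}\min\{1,(1+v)^i\}$ for all $i\in\mathbb Z$. Note that $(1+v)^M\ge2^{vM}=2^{K^3}$.

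For $j\ge0$ we have $v\Gamma(jM)=1$. So we can define a random variable $R_j$ by requiring
\[
\E F(R_j)=v\,\E\int_0^\infty F\big((u+S_u)/\ell^2\big)1_{\{Z_u=jM\}}\,du
\]
for all measurable $F\ge0$. It is the scaled time of a visit to $o$ after $j$ laps. Then \eqref{decomp} becomes
\begin{equation}\label{laps}
q_k=\frac{\ell K}\theta\,\tilde p(kT)+\sum_{j\ge0}\E\,\psi\big(kK+200k/K-R_j\big)+\epsilon_k .
\end{equation}
The term $\epsilon_k$ collects the laps $j<0$, and $0\le\epsilon_k\le C2^{-K^3}$.

We need two estimates for $R_j$. Let $1\le\mu\le\sqrt K$, $\lambda=\mu/\ell^2$, and let $\beta\ge0$ solve $\chi(\beta)=\lambda$. Since $\chi(\beta)\ge v\beta$, we have $\beta\le\lambda/v\le1$. On $[0,1]$ we have $\chi(\beta)\le v\beta+3\beta^2$, so $\beta\ge\lambda/v-3\lambda^2/v^3$. That is, $M\beta\ge\mu K-3\mu^2/K$. Using \eqref{green}, $S_u\ge0$ and $\chi'(\beta)\ge v$, we get
\begin{equation}\label{chern}
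\E e^{-\mu R_j}\le\exp\big[-j(\mu K-3\mu^2/K)\big]\qquad(j\ge0).
\end{equation}
Next, differentiate \eqref{green} at $\beta=0$, and use \eqref{S} with the Markov property. For $0\le j\le K$ this gives
\[
\E R_j\le\frac1{\ell^2}\Big[\frac{jM}v+\frac{2+v}{v^2}+2\ell v\sum_{i\in\mathbb Z}\Gamma(iM)\Gamma((j-i)M)\Big]
\le jK+\frac3{K^2}+\frac{2(j+3)}K\le jK+3 .
\]
By \eqref{chern} with $\mu=1$, $\E(jK-R_j)_+\le\E e^{jK-R_j}\le e^3$. Consequently,
\begin{equation}\label{dev}
\E|R_j-jK|\le3+2e^3<44\qquad(0\le j\le K).
\end{equation}

\emph{Step 3: proof of \eqref{qk}.} Let $K/2\le k\le K$. By \eqref{dev}, $|R_k-kK|\le88$ with probability at least $1/2$. On this event, the argument of $\psi$ in the term $j=k$ of \eqref{laps} lies in $[12,288]$. So \eqref{psi} gives $q_k\ge c$.

For $k\ge K$, Lemma \ref{lemNash} gives $q_k\le4$, since $N\ge\ell K^2$ and $kT\ge\ell^2K^2$. It remains to bound \eqref{laps} from above for $1\le k\le K$.

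For the first term, the spectral expansion of $\tilde p$ gives $\tilde p(t)\le e^{-\lambda_1t/2}\tilde p(t/2)\le e^{-\lambda_1t/2}p(t/2)$. By Lemma \ref{lemNash}, this term is at most $CKe^{-K/2}$.

For $0\le j<k$, either $|R_j-jK|>(k-j)K/2$, or the argument of $\psi$ is at least $(k-j)K/2$. By \eqref{dev} and \eqref{psi}, these terms add up to at most
\[
C\sum_{i=1}^k\Big(\frac1{iK}+e^{-iK/4}\Big)\le C\frac{\ln K}K .
\]

For $j\ge k$, take $\mu=\sqrt{K/k}$. By \eqref{psi}, $\psi(t)\le C\mu^{-3}e^{\mu t}$ for all real $t$. By \eqref{chern}, these terms add up to at most
\[
C\mu^{-3}e^{200/\mu+3}\sum_{i\ge0}e^{-i(K-3)}\le C(k/K)^{3/2}.
\]
This proves \eqref{qk}.

\emph{Step 4: instability.} We have $(\ell/\theta)G(e^{-\zeta/K})=K^{-1}\sum_{k\ge1}q_ke^{-\zeta k/K}$. By \eqref{qk}, this is at least $c$ for $\zeta=1$, and at most $C(\zeta^{-5/2}+K^{-1}\ln K)$ for every $\zeta\ge1$. If $(\eta,T)$ were admissible, Lemma \ref{lemHarnack} with $\alpha=1/K$ would give
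\[
c\le C\zeta^{-1/2}+\zeta^2\Big(\frac\ell{\theta\eta}+C\frac{\ln K}K\Big).
\]
Fix $\zeta$ so large that the first term is less than $c/2$. Then fix $C_0$ and $K_0$ so large that the second is less than $c/2$. This is a contradiction. Since $T\ge\ell^2K$, the lemma follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thmWorst}]
The upper bound follows from case (c) of Theorem \ref{thmMain}, since $2-\eta\xi_1>1$.

For the lower bound, rescale time so that $a=1$. Increase $K_0$ to an integer with $K_0^2\ge2C_0$. Put $y=\theta\eta$ and $\ell=\lfloor y/C_0\rfloor$. Take $\eta_0\ge90$ large enough to ensure $\ell\ge\max\{K_0,2\theta,y/(2C_0)\}$.

\emph{Case 1: $n\ge2K_0^2\ell$.} Let $K=\min\{\ell,\lfloor\sqrt{n/(2\ell)}\rfloor\}\ge K_0$. The graph $\mathcal G(\ell,K,\theta)$ has $\ell(K^2+1)\le n$ nodes. Moreover $N>\ell K_0^2\ge y$, so $\eta\xi_1=y/N<1$. Lemma \ref{lemRing} gives
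\[
T^*\ge\ell^2K\ge c\min\{y^3,y^{3/2}n^{1/2}\}\ge c\,\Phi_n(y).
\]

\emph{Case 2: $n<2K_0^2\ell$.} Let $r=\min\{n,\lfloor y/18\rfloor\}$, so that $r\ge5$ and $r\ge cn$. Take the path $1,\dots,r$ with
\[
m_1=\theta,\qquad m_2=y/18,\qquad m_3=\dots=m_{r-1}=1,\qquad m_r=y,
\]
and with $a_{ij}=\max\{m_i,m_j\}/m_i$ for $|i-j|=1$. This graph is reversible, its weights are at least $1$, and $\eta\xi_1<1$.

Let $L_0$ now be the principal submatrix on $\{1,\dots,r-1\}$. Let $\lambda$ be its smallest eigenvalue, with positive eigenvector $\varphi$. Consider the test vector that equals $1$ at nodes $1,2,3$ and decreases linearly to $0$ at node $r-1$. Its Rayleigh quotient shows that $\lambda\le1/T$, where $T=(r-4)y/18$.

Summing the eigenvalue equations gives $m_ia_{i,i+1}(\varphi_i-\varphi_{i+1})=\lambda\sum_{j\le i}m_j\varphi_j>0$. So $\varphi$ is largest at node $1$. Since $m_1+\dots+m_{r-1}\le y/6$, \eqref{normal} yields
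\[
\kappa(T)\ge p(T)\ge[e^{-TL_0}]_{11}\ge e^{-\lambda T}\frac{\theta\varphi_1^2}{\|\varphi\|^2}\ge\frac6{e\eta}>\frac2\eta .
\]
By Theorem \ref{thmExact}, $(\eta,T)$ is not admissible. Hence $T^*\ge cyn\ge c\,\Phi_n(y)$.
\end{IEEEproof}

\begin{remark}
The cubic growth is caused by the lack of reversibility. On a reversible graph, \eqref{normal} and Lemma \ref{lemNash} give $\kappa(T)-\xi_1\le2\theta V(\tau)\le6\theta/\sqrt{aT}$. So $T>(6\theta\eta)^2/a$ suffices when $\eta\le1/\xi_1$. In contrast, the graphs $\mathcal G(\ell,\ell,1)$ need a dwell time of order $\eta^3$ at $\eta=C_0\ell$, for large $\ell$. These graphs are balanced, have weights in $\{1,2\}$, and have at most three neighbors per node.
\end{remark}

\section{Pinning consensus on graphs with spanning trees}\label{secTree}

Suppose the graph has a spanning tree and node $1$ is a root. The roots form a strongly connected subgraph that receives no edge from any other node. Listing them first, we have
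\[
L=\begin{bmatrix}L_{11}&0\\L_{21}&L_{22}\end{bmatrix},\qquad
x=\begin{bmatrix}X_1\\X_2\end{bmatrix}.
\]
The cascade argument of \cite{LLC} carries our results over to this setting.

\begin{theorem}\label{thmTree}
Let the graph have a spanning tree rooted at node $1$. Then $(\eta,T)$ is admissible for $L$ if and only if it is admissible for $L_{11}$. If there are at least two roots, the admissibility criteria of Theorems \ref{thmMain} and \ref{thmExact} therefore apply, with all parameters computed from $L_{11}$. If node $1$ is the only root, then $(\eta,T)$ is admissible if and only if $\eta<2$.
\end{theorem}
\begin{IEEEproof}
The block $X_1$ solves \eqref{sys} with Laplacian $L_{11}$, which proves necessity. The Markov chain reaches the roots almost surely from every node, so $e^{-tL_{22}}$ decays exponentially. The block $X_2$ has no jumps, and
\[
X_2(t)=e^{-tL_{22}}X_2(0)-\int_0^te^{-(t-r)L_{22}}L_{21}X_1(r)\,dr .
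\]
Thus $X_1(t)\to0$ implies $X_2(t)\to0$. With a single root, $X_1$ is constant between impulses and is multiplied by $1-b_k$ at $t_k$. This gives the last claim.
\end{IEEEproof}

\section{Numerical examples}\label{secEx}

We evaluate \eqref{crit} on the two networks of \cite{LLC}. The Laplacian of the directed cycle with $n$ nodes and unit weights is normal. By \eqref{normal} and the inequality $2/(1+e^x)\le e^{-x/2}$,
\begin{equation}\label{cycle}
\kappa(T)=\frac1n\sum_{j=0}^{n-1}\frac2{1+e^{T(1-\cos(2\pi j/n))}}
\le e^{-T/2}\sum_{k\in\mathbb Z}I_{kn}(T/2),
\end{equation}
where $I_k$ is the modified Bessel function of the first kind.

\subsection{Example 1}
Take the directed cycle with $100$ nodes and $\eta=11$. The dwell time computed in \cite{LLC}, for one initial state, is about $1866$. Since $I_0(5.5)\approx42.695$, \eqref{cycle} gives $\kappa(11)<0.175<2/11$. Thus $T=11$ is enough for every initial state.

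\subsection{Example 2}
Take a directed cycle with $10$ nodes that drives $90$ further nodes, and $\eta=5$. The dwell time reported in \cite{LLC} is about $14.9$. Since $I_0(1.5)\approx1.6467$, the root block has $\kappa(3)<0.368<2/5$. By Theorem \ref{thmTree}, $T=3$ is enough for every initial state.

\section{Conclusions}\label{secCon}

A single impulsive controller at a root pins the network under all sufficiently sparse impulse sequences exactly when the bound $\eta$ on its strengths is below $2/\xi_1$. On reversible graphs, one entry of $(I+e^{TL})^{-1}$ determines the dwell time. On strongly connected digraphs with at most $n\ge5$ nodes and $\eta_0\le\eta<1/\xi_1$, the worst-case dwell time has order $\Phi_n(\theta\eta)/a$. We have not determined the exact threshold of an individual nonreversible graph, where \eqref{crit} is only shown to be sufficient, or the best constants in Theorem \ref{thmWorst}.

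\end{document}
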